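# $L_2$-Regularized Empirical Risk Minimization Attains Fast Rates for Smooth Calibration Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujisawa and Futami bounded the smooth calibration error (smCE) of $L_2$-regularized empirical risk minimization. With the regularization tuned, their bounds give $n^{-1/4}$ for the univariate Laplace kernel, whose function class is closed under Lipschitz post-processing, and $n^{-1/6}$ for universal kernels. We improve these rates to $n^{-1/2}$ and $n^{-1/3}$ for targets of bounded norm, for both kernel ridge and kernel logistic regression. The second rate holds for every bounded kernel. Kernel ridge regression also attains $n^{-1/2}$ without closure, for the Gaussian kernel in any dimension and the Laplace kernel in dimension at most three. Our main theorem shows that sampling changes smCE by $n^{-1/2}$ plus the *variance* of the estimator, rather than by its standard deviation. No learner beats $n^{-1/2}$, and $n^{-1/3}$ is the exact worst-case rate of kernel ridge regression over bounded kernels. We also show that the dependence on the norm cannot be removed.

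## 1 Introduction

A probabilistic classifier is calibrated when its predictions match the observed frequency of the label. The smooth calibration error (CE) [3, 4] measures departures from this property with Lipschitz test functions. A basic question is how small it becomes under ordinary training, with no later correction.

Błasiok et al. [2] related smooth CE to the decrease in loss available from Lipschitz post-processing. Fujisawa and Futami [1] used this relation to obtain finite-sample bounds for $L_2$-regularized empirical risk minimization (ERM). Their main theorem requires a class closed under post-processing, and they ask for better rates when closure fails.

Both analyses bound the *square* of smooth CE by a difference of risks. So does the alternative of bounding smooth CE by the $L_2$ estimation error. We show that the resulting square root can largely be avoided. Our contributions are as follows.

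Under the hypotheses of the main theorem of [1], we replace the regularization term $\sqrt\lambda$ by $\lambda/2$ (Theorems 1 and 2). For the univariate Laplace kernel, the training smooth CE of kernel ridge regression (KRR) is exactly the value of the penalty (Theorem 3).

Our main result, Theorem 4, needs neither closure nor universality. It determines the smooth CE of KRR up to a two-sided error, and it replaces the stochastic term $(n\lambda)^{-1/4}$ of [1] by $(n\lambda)^{-1}+n^{-1/2}$. Theorem 5 gives the counterpart for kernel logistic regression (KLR). The resulting rates are faster than those implied by minimax-optimal $L_2$ estimation (Table 1).

Finally, Theorem 6 gives matching lower bounds. It also shows that the norm normalization in [1] is essential: without it, their KRR bounds fail. For this reason we keep the norm explicit throughout.

## 2 Preliminaries

We write $P$ for expectation under the data distribution $\mathcal D$, and $P_n$ for the average over an i.i.d. sample $S=\{(X_i,Y_i)\}_{i=1}^n$. Let $\|u\|_2^2=Pu^2$. For $\delta\in(0,1)$, put

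$$\gamma=\sqrt{\log(e/\delta)/n}.$$

Positive constants $c,C,C_0$ are universal unless stated otherwise, and may change between occurrences.

### 2.1 Binary Classification

Labels lie in $\{0,1\}$, and $f^*(x)=\mathbb E[Y\mid X=x]$. A predictor $f$ is trained with the squared loss $(y-f)^2$. A logit $g$ is trained with the logistic loss $\psi(g)-yg$, where $\psi(s)=\log(1+e^s)$. It predicts $\sigma(g)$, where $\sigma=\psi'$.

### 2.2 Calibration Metrics and Earlier Bounds

**Definition 1 (Smooth CE and dual smooth CE [2, 3]).** Let $\mathrm{Lip}_L$ be the set of $L$-Lipschitz maps $\mathbb R\to[-1,1]$. Define

$$\mathrm{smCE}(f,\mathcal D)=\sup_{h\in \mathrm{Lip}_1}P[h(f)(Y-f)],\qquad \mathrm{smCE}^\psi(g,\mathcal D)=\sup_{h\in \mathrm{Lip}_{1/4}}P[h(g)(Y-\sigma(g))].$$

The training versions, with $S$ in place of $\mathcal D$, use $P_n$.

For $[0,1]$-valued $f$ this is the usual definition. Allowing real values accommodates KRR. Since $\sigma$ is $1/4$-Lipschitz, $\mathrm{smCE}(\sigma(g),\mathcal D)\le\mathrm{smCE}^\psi(g,\mathcal D)$.

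For a normed class $\mathcal F$, let

$$L_n(f)=P_n(Y-f)^2+\lambda\|f\|^2,\qquad \mathrm{err}_n(f)=L_n(f)-\inf_{\mathcal F}L_n,$$

and let $\mathfrak R_n(\mathcal F)$ be its expected Rademacher complexity. Fujisawa and Futami assume the *normalization* $\|f\|\le1$ and the *closure property* $f+h\circ f\in\mathcal F$, for all $f\in\mathcal F$ and $h\in\mathrm{Lip}_1$. Their main result [1, Thms. 3 and 4] is

$$\mathrm{smCE}(f,\mathcal D)\le\sqrt{\lambda+\mathrm{err}_n(f)}+6\mathfrak R_n(\mathcal F)+O(\gamma).\tag{1}$$

For the KRR solution, they state bounds of order

$$\sqrt\lambda+(n\lambda)^{-1/2}+\gamma\qquad\text{and}\qquad\sqrt\lambda+(n\lambda)^{-1/4}+\sqrt\gamma\tag{2}$$

for the univariate Laplace kernel and for universal kernels, respectively [1, Cor. 3 and Thm. 7]. Minimizing over $\lambda$ gives $n^{-1/4}$ and $n^{-1/6}$. Their KLR bounds have the same form.

## 3 Fast Rates for Regularized Empirical Risk Minimization

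We first treat general classes (Section 3.1), then KRR (Section 3.2) and KLR (Section 3.3), and finally lower bounds (Section 3.4). Proofs not completed here are in Appendix A.

### 3.1 Smooth CE under Regularized ERM

**Smooth CE on $S$:** A short post-processing step changes the penalty only in proportion to its length. Keeping track of this removes the square root on $\lambda$. In the next theorem, $\|\cdot\|$ may be a seminorm.

**Theorem 1.** *Let $f\in\mathcal F$ be $[0,1]$-valued, and let $a_1,a_2\ge0$. Suppose that, for all $h\in\mathrm{Lip}_1$ and $t\in[0,1]$,*

$$f+t\,h\circ f\in\mathcal F,\qquad \|f+t\,h\circ f\|^2\le\|f\|^2+2a_1t+a_2t^2 .$$

*Then $\mathrm{smCE}(f,S)\le\lambda a_1+\sqrt{(1+\lambda a_2)\,\mathrm{err}_n(f)}$.*

*Proof.* Fix $h$ and put $s=P_n[h(f)(Y-f)]\le1$. Then

$$\mathrm{err}_n(f)\ge L_n(f)-L_n(f+t\,h\circ f)\ge2t(s-\lambda a_1)-t^2(1+\lambda a_2).$$

If $s>\lambda a_1$, take $t=(s-\lambda a_1)/(1+\lambda a_2)\in[0,1]$. ∎

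**Smooth CE on $\mathcal D$:** Combining this with symmetrization sharpens (1).

**Theorem 2.** *Suppose $\|f\|\le1$ on $\mathcal F$. Let $\mathcal C$ be the set of $[0,1]$-valued $f\in\mathcal F$ such that $f+h\circ f\in\mathcal F$ for all $h\in\mathrm{Lip}_1$. With probability at least $1-\delta$, every $f\in\mathcal C$ satisfies*

$$\mathrm{smCE}(f,\mathcal D)\le\frac\lambda2+\sqrt{\mathrm{err}_n(f)}+4\mathfrak R_n(\mathcal F)+\sqrt{\frac{2\log(1/\delta)}n}.$$

Closure is required only at the predictor being evaluated. This matters because post-processing can increase the norm, so norm balls are generally not closed.

### 3.2 Smooth CE under KRR

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, scaled so that $k(x,x)\le1$. As in [1], take $\mathcal F=\mathcal H\oplus\mathbb R$. An element $f=(f_0,b)$ represents the function $f_0+b$. We write

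$$\|f\|_{\mathcal H}=\|f_0\|_{\mathcal H},\qquad \|f\|_{\mathcal F}^2=\|f_0\|_{\mathcal H}^2+b^2,$$

and use the same convention for inner products. The penalty is $\lambda\|f\|_{\mathcal H}^2$, so the intercept is free. Let $\hat f_\lambda$ minimize $L_n$, and let $f_\lambda$ minimize its population version.

**Kernels with closure (Case (i)):** We use a quantitative form of closure.

**Definition 2.** A kernel is *contractive* if, for every $f\in\mathcal F$ and every $L$-Lipschitz $h:\mathbb R\to\mathbb R$, the function $h\circ f$ has a representative in $\mathcal F$ with $\|h\circ f\|_{\mathcal H}\le L\|f\|_{\mathcal H}$.

The Laplace kernel $e^{-|x-x'|}$ on $\mathbb R$ is contractive. Its norm is $\|u\|_{\mathcal H}^2=\frac12\int(u^2+u'^2)$, and $u=h(f_0+b)-h(b)$ satisfies $|u|\le L|f_0|$ and $|u'|\le L|f_0'|$.

**Theorem 3.** *Let $k$ be contractive and $\mathcal D$ arbitrary. For every $\lambda>0$, both $\hat f_\lambda$ and $f_\lambda$ are $[0,1]$-valued, and*

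$$\mathrm{smCE}(\hat f_\lambda,S)=\lambda\|\hat f_\lambda\|_{\mathcal H}^2,\qquad \mathrm{smCE}(f_\lambda,\mathcal D)=\lambda\|f_\lambda\|_{\mathcal H}^2 .$$

*With probability at least $1-\delta$, every $[0,1]$-valued $f\in\mathcal F$ satisfies*

$$|\mathrm{smCE}(f,\mathcal D)-\mathrm{smCE}(f,S)|\le C(1+\|f\|_{\mathcal H})\gamma .$$

The population smooth CE can therefore be estimated by the penalty of the fitted model, even when $\lambda$ depends on the data.

**Arbitrary kernels (Case (ii)):** Let $K=P[k(X,\cdot)\otimes k(X,\cdot)]$ be the covariance operator. Define the effective dimension and the approximation error by

$$N(\lambda)=\operatorname{tr}K(K+\lambda)^{-1}\le\frac1\lambda,\qquad A_\lambda(v)=\inf_{u\in\mathcal F}\big\{\|v-u\|_2^2+\lambda\|u\|_{\mathcal H}^2\big\}.$$

Put $B_\lambda=\sqrt{A_\lambda(f^*)/\lambda}$. This is always finite, and $B_\lambda\le\|f^*\|_{\mathcal H}$ when $f^*\in\mathcal F$. The proof of [1, Thm. 7] uses both the normalization and the fact that the class approaches the Bayes risk. Together these imply $B_\lambda\le1$.

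**Theorem 4 (Main theorem).** *Let $k$ and $\mathcal D$ be arbitrary, and let $C_0\log(en/\delta)/n\le\lambda\le1$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\big|\mathrm{smCE}(f,\mathcal D)-\mathrm{smCE}(f_\lambda,\mathcal D)\big|\le C\left((1+B_\lambda)\gamma+\frac{N(\lambda)}n+\sqrt{\mathrm{err}_n(f)}\right).\tag{3}$$

*Moreover,*

$$\mathrm{smCE}(f_\lambda,\mathcal D)\le B_\lambda\sqrt\lambda\,\sup_{h\in\mathrm{Lip}_1}\sqrt{A_\lambda(h\circ f_\lambda)}\le B_\lambda\sqrt\lambda .\tag{4}$$

*Proof outline.* Put $\Delta=\hat f_\lambda-f_\lambda$ and $\rho=f^*-f_\lambda$. The two calibration errors differ by at most

$$\sup_{h\in\mathrm{Lip}_1}|P[h(f_\lambda)\Delta]|+\|\rho\|_2\|\Delta\|_2+\|\Delta\|_2^2 .\tag{5}$$

Although $\|\Delta\|_2$ can be of order $\sqrt{N(\lambda)/n}$, it enters only through products. The first term tests $\Delta$ against a fixed one-dimensional Lipschitz family, and is of order $n^{-1/2}$ whatever the effective dimension.

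In particular, for $B_\lambda\le1$, the second bound in (2) improves to $\sqrt\lambda+(n\lambda)^{-1}+\gamma$. Unlike [1, Thm. 7], Theorem 4 also covers approximate minimizers. The supremum in (4) measures how far closure fails, and bounding it gives faster rates for specific kernels.

**Corollary 1.** *Suppose $B_\lambda\le R$ for all $\lambda$, as holds when $\|f^*\|_{\mathcal H}\le R$. For sufficiently large $n$, with probability at least $1-\delta$,*

$$\mathrm{smCE}(\hat f_\lambda,\mathcal D)\le C(r_n+\gamma)$$

*in each of the following cases.*

1. *Any kernel: $\lambda=n^{-2/3}$ and $r_n=n^{-1/3}$.*
2. *A contractive kernel: $\lambda=n^{-1/2}$ and $r_n=n^{-1/2}$.*
3. *$\mathcal H$ is norm-equivalent to the Sobolev space $H^s(\mathbb R^d)$, with $s\ge1$ and $s>d/2$. If $d\le s+1$, take $\lambda=n^{-s/(s+1)}$ and $r_n=n^{-1/2}$. Otherwise, take $\lambda=n^{-2s/(s+1+d)}$ and $r_n=n^{-(s+1)/(s+1+d)}$.*
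4. *A Gaussian kernel on $\mathbb R^d$: $\lambda=C_0\log(en/\delta)/n$ and $r_n=n^{-1/2}$.*

*In cases 1 and 2, $C$ depends only on $R$. In cases 3 and 4, we assume that $X$ has a bounded density with bounded support, and $C$ also depends on these bounds and on the kernel.*

The Laplace kernel on $\mathbb R^d$ has $s=(d+1)/2$. Table 1 compares our rates with (2) and with the bound $\mathrm{smCE}(f,\mathcal D)\le\|f-f^*\|_2$ evaluated at the optimal least-squares rates [7].

**Table 1.** Rates for targets of bounded norm, with $\lambda$ tuned.

| Kernel | Method | From [1] | From $L_2$ error | This paper | Tightness |
|---|---|---|---|---|---|
| Laplace, $d=1$ | KRR, KLR | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/2}$ | all learners |
| Laplace, $d=2,3$ | KRR | $n^{-1/6}$ | $n^{-\frac{d+1}{4d+2}}$ | $n^{-1/2}$ | all learners |
| Laplace, $d\ge4$ | KRR | $n^{-1/6}$ | $n^{-\frac{d+1}{4d+2}}$ | $n^{-\frac{d+3}{3d+3}}$ | open |
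| Gaussian | KRR | $n^{-1/6}$ | $n^{-1/2}\operatorname{polylog}n$ | $n^{-1/2}$ | all learners |
| Any bounded | KRR, KLR | $n^{-1/6}$ if universal | $n^{-1/4}$ | $n^{-1/3}$ | for KRR |

**Accuracy and clipping:** The proof of Theorem 4 also gives

$$\|\hat f_\lambda-f^*\|_2^2\le C_R\big(\lambda+N(\lambda)/n+\gamma^2\big).$$

Hence the excess risk obeys the bound of Corollary 1 as well. If $f^*\in[\eta,1-\eta]$ for a fixed $\eta>0$, the rates survive clipping to $[0,1]$. Indeed, clipping increases smooth CE by at most

$$P|f-\mathrm{clip}(f)|\le P(|f-f^*|-\eta)_+\le\|f-f^*\|_2^2/(4\eta).$$

### 3.3 Dual Smooth CE under KLR

In this subsection, $L_n(g)=P_n[\psi(g)-Yg]+\lambda\|g\|_{\mathcal H}^2$ on $\mathcal F$, and $\mathrm{err}_n$ is defined accordingly. The argument of Case (i) carries over directly.

**Corollary 2.** *Let $k$ be contractive and $\mathcal D$ arbitrary. With probability at least $1-\delta$, for all $\lambda>0$ and $g\in\mathcal F$,*

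$$\mathrm{smCE}^\psi(g,\mathcal D)\le\tfrac\lambda2\|g\|_{\mathcal H}^2+\sqrt{\big(\tfrac12+\tfrac\lambda4\|g\|_{\mathcal H}^2\big)\mathrm{err}_n(g)}+C(1+\|g\|_{\mathcal H})\gamma .$$

Case (ii) needs more work, because the estimator is nonlinear in the labels. We compare it with one Newton step from a population minimizer $g_\lambda$.

**Theorem 5.** *Let $k$ be arbitrary, and suppose $f^*=\sigma(g^*)$ with $\|g^*\|_{\mathcal F}\le R$. There is a constant $C_R$, depending only on $R$, such that the following holds for $C_R\log(en/\delta)/n\le\lambda\le1$. With probability at least $1-\delta$, every $g\in\mathcal F$ satisfies*

$$\big|\mathrm{smCE}^\psi(g,\mathcal D)-\mathrm{smCE}^\psi(g_\lambda,\mathcal D)\big|\le C_R\left(\gamma+\frac1{n\lambda}+\sqrt{\mathrm{err}_n(g)}\right).$$

*Moreover, $\mathrm{smCE}^\psi(g_\lambda,\mathcal D)\le R\sqrt{\lambda/2}$. If $k$ is contractive, then $\mathrm{smCE}^\psi(g_\lambda,\mathcal D)\le\lambda R^2/2$.*

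Taking $\lambda=n^{-2/3}$ gives $n^{-1/3}$ for every kernel. Taking $\lambda=n^{-1/2}$ gives $n^{-1/2}$ for contractive kernels.

**Application to recalibration:** Let $X$ be the scalar score of a model trained on independent data. Recalibration with the Laplace kernel then attains $n^{-1/2}$ whenever the true calibration map, or its logit for KLR, has bounded norm. The score distribution need not have a density.

### 3.4 Lower Bounds

**Theorem 6.**

*(i) Fix any learning rule and any distribution of $X$. For one of the two constant targets $f^*=\frac12\pm\frac1{8\sqrt n}$, the learned predictor has smooth CE at least $\frac1{8\sqrt n}$ with probability at least $1/4$.*

*(ii) For each large $n$, there are a strictly positive definite kernel on a finite set, with $k(x,x)\le1$, and a distribution with $\|f^*\|_{\mathcal H}\le2$, such that*

$$\Pr\Big(\inf_{0<\lambda\le1}\mathrm{smCE}(\hat f_\lambda,\mathcal D)\ge c\,n^{-1/3}\Big)\to1\qquad(n\to\infty).$$

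*(iii) Let $k$ be the univariate Laplace kernel, let $X$ be uniform on $[0,1]$, and let $\lambda=(2\pi j)^{-2}\ge C_0\log(en/\delta)/n$ for an integer $j\ge1$. For $f^*(x)=\frac12(1+\sin2\pi jx)$, with probability at least $1-\delta$,*

$$\mathrm{smCE}(\hat f_\lambda,\mathcal D)\ge\tfrac1{120}-C\gamma/\sqrt\lambda .$$

Part (ii) covers data-dependent choices of $\lambda$. Some upper limit on $\lambda$ is needed, because KRR tends to a nearly calibrated constant as $\lambda\to\infty$.

In part (iii), take $\lambda\asymp n^{-1/2}$. Both expressions in (2) tend to zero, while the smooth CE does not. Thus [1, Cor. 3 and Thm. 7] cannot be read as distribution-free statements about KRR, and a factor such as $B_\lambda$ is necessary.

## 4 Related Work

**Calibration guarantees for training:** The closest work is [1], which builds on [2]. The perturbation $f+t\,h\circ f$ in Theorem 1 comes from [2]. Futami and Nitanda [5] express smooth CE through functional gradients. They also state a uniform convergence bound with the term $4\mathfrak R_n$, so the new part of Theorem 2 is its training term. For kernel boosting under a margin assumption, they obtain $n^{-1/4}$ up to logarithms. Information-theoretic bounds on the gap between training and population calibration appear in [6].

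**Kernel methods and linear functionals:** Our operator estimates follow the effective-dimension analysis of Caponnetto and De Vito [7]. That a nonparametric estimator can estimate linear functionals at rate $n^{-1/2}$ is the plug-in phenomenon of Bickel and Ritov [8]. Tuo and Zou [9] study it for KRR with Sobolev kernels. We reduce smooth CE, whose test functions depend on the estimator, to such functionals, and control them for every bounded kernel. Definition 2 is the contraction property of Dirichlet forms [11], a structure used for least-squares rates in [12]. Analyzing logistic regression through a Newton step follows Bach [13].

**Recalibration methods:** Rossellini et al. [10] show that isotonic post-processing attains $n^{-1/2}$ for cutoff calibration, a stronger metric based on threshold tests, with no distributional assumption. That guarantee uses a separate fitting stage, whereas ours concern the regularized minimizer itself. Threshold tests also enter our Lemma 1(c).

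## 5 Conclusion and Limitations

Regularized kernel methods can become calibrated faster than they estimate the conditional probability, and closure under post-processing is not necessary for the parametric rate. Several questions remain. We have not shown that the Laplace rate for $d\ge4$, or the $n^{-1/3}$ rate for KLR, is tight. The constant in Theorem 5 grows exponentially with $R$. For noncontractive kernels, our guarantee for clipped KRR assumes that $f^*$ stays away from $0$ and $1$. We have treated only binary labels.

## A Proofs

### A.1 Notation and Standard Inequalities

We use four published inequalities.

**(T1)** [7, Prop. 2] If $Z$ is Hilbert-valued, $\|Z\|\le U$ and $P\|Z\|^2\le s^2$, then $\|(P_n-P)Z\|\le C(s\gamma+U\gamma^2)$ with probability at least $1-\delta$.

**(T2)** [14, Thm. 6.10] A convex $L$-Lipschitz function $F$ of independent $[0,1]$-valued variables satisfies $\Pr(F>\mathbb EF+Lt)\le e^{-t^2/2}$.

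**(T3)** [15, Thm. 7.7.1] Let $Z_i\preceq I$ be independent, centered and self-adjoint, with $\sum_i\mathbb EZ_i^2\preceq V$ and $v=\|V\|$. For $t\ge\sqrt v+1/3$,

$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum_iZ_i\big)>t\Big)\le\frac{4\operatorname{tr}V}v\exp\Big(-\frac{t^2}{2v+2t/3}\Big).$$

The matrix statement extends to trace-class $V$ by compression to increasing finite-dimensional subspaces.

**(T4)** [16, Thm. 3.3] For a class $\mathcal U$ with values in an interval of length $M$, with probability at least $1-\delta$,

$$\sup_{u\in\mathcal U}(P-P_n)u\le2\mathfrak R_n(\mathcal U)+M\sqrt{\log(1/\delta)/(2n)}.$$

In the kernel setting, put $\Phi(x)=(k(x,\cdot),1)$. Then $u(x)=\langle u,\Phi(x)\rangle_{\mathcal F}$ and $\|\Phi(x)\|_{\mathcal F}^2\le2$. Let $\Pi(u_0,b)=(u_0,0)$. For every $u=(u_0,b)$,

$$|u(x)-b|\le\|u\|_{\mathcal H}.\tag{6}$$

Consequently, for any probability measure $Q$ and any $\lambda\le1$,

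$$\|u\|_{\mathcal F}^2\le2Qu^2+3\|u\|_{\mathcal H}^2\le\tfrac3\lambda\big(Qu^2+\lambda\|u\|_{\mathcal H}^2\big).\tag{7}$$

Thus the KRR objectives are strongly convex on $\mathcal F$ for every $\lambda>0$. Their unique minimizers satisfy

$$P_n[(Y-\hat f_\lambda)\Phi]=\lambda\Pi\hat f_\lambda,\qquad P[(f^*-f_\lambda)\Phi]=\lambda\Pi f_\lambda .\tag{8}$$

### A.2 Proof of Theorem 2

Let $f\in\mathcal C$ and $t\in[0,1]$. Since $th\in\mathrm{Lip}_1$, we have $f+t\,h\circ f\in\mathcal F$. Convexity gives

$$\|f+t\,h\circ f\|^2\le(1-t)\|f\|^2+t\|f+h\circ f\|^2\le\|f\|^2+t.$$

Theorem 1 therefore applies with $a_1=1/2$ and $a_2=0$.

Let $\mathcal U=\{h\circ f:f\in\mathcal C,\ h\in\mathrm{Lip}_1\}$. The identity $h\circ f=\frac12(f+h\circ f)-\frac12(f-h\circ f)$ shows that $\mathfrak R_n(\mathcal U)\le\mathfrak R_n(\mathcal F)$. Write

$$h(p)(y-p)=(y-\tfrac12)h(p)-(p-\tfrac12)h(p).$$

Here $y-\frac12=\pm\frac12$. On $[0,1]$, the function $(p-\frac12)h(p)$ is $3/2$ times a member of $\mathrm{Lip}_1$. Hence the functions $h(f)(Y-f)$ form a class of Rademacher complexity at most $2\mathfrak R_n(\mathcal U)$. Apply (T4) with $M=2$. ∎

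### A.3 Proofs of Theorem 3 and Corollary 2

Clipping to $[0,1]$ increases neither the loss nor, by contractivity, the penalty. By uniqueness, $\hat f_\lambda$ is $[0,1]$-valued. For $h\in\mathrm{Lip}_1$, (8) gives

$$P_n[h(\hat f_\lambda)(Y-\hat f_\lambda)]=\lambda\langle h\circ\hat f_\lambda,\hat f_\lambda\rangle_{\mathcal H}\le\lambda\|\hat f_\lambda\|_{\mathcal H}^2,$$

with equality for $h=\mathrm{clip}$. The same argument applies to $f_\lambda$.

For $[0,1]$-valued $f$, write $h(f)(Y-f)=Yu-v$, where $u=h\circ f$ and $v=(h\cdot\mathrm{clip})\circ f$. Both functions are bounded by $1$, and both have $\|\cdot\|_{\mathcal H}\le2\|f\|_{\mathcal H}$. By (6), both have $\|\cdot\|_{\mathcal F}\le1+4\|f\|_{\mathcal H}$. Therefore

$$|(P-P_n)[h(f)(Y-f)]|\le(1+4\|f\|_{\mathcal H})\big(\|(P-P_n)[Y\Phi]\|_{\mathcal F}+\|(P-P_n)\Phi\|_{\mathcal F}\big).$$

If $\gamma\le1$, (T1) bounds the last factor by $C\gamma$. If $\gamma>1$, the claim is trivial. This proves Theorem 3.

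For Corollary 2, the same generalization argument applies with $u=h\circ g$ and $v=(h\sigma)\circ g$. For the training term, fix $h\in\mathrm{Lip}_{1/4}$ and put $s=P_n[h(g)(Y-\sigma(g))]$. Since $\psi''\le1/4$ and $\|h\circ g\|_{\mathcal H}\le\|g\|_{\mathcal H}/4$, comparison with $g+t\,h\circ g$ gives

$$\mathrm{err}_n(g)\ge ts-\tfrac{t^2}8-\lambda\|g\|_{\mathcal H}^2\big(\tfrac t2+\tfrac{t^2}{16}\big)\qquad(t\ge0).$$

Maximize over $t$. ∎

### A.4 A Lemma on Weighted Ridge Estimators

The next lemma contains the probabilistic part of Theorems 4 and 5. Put $\varepsilon=Y-f^*(X)$.

**Lemma 1.** *Fix measurable functions $w,\rho,z$ of $x$ and a number $B\ge1$. Suppose that $0<w_0\le w\le1$, $\|\rho\|_2\le B\sqrt\lambda$, $|\rho|\le B$, and that $z$ takes values in an interval of length $B$. Define*

$$T=P[w\,\Phi\otimes\Phi]+\lambda\Pi,\qquad T_n=P_n[w\,\Phi\otimes\Phi]+\lambda\Pi,$$

$$\Delta=T_n^{-1}\big(P_n[\varepsilon\Phi]+(P_n-P)[\rho\Phi]\big).$$

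*If $C_0\log(en/\delta)/n\le\lambda\le1$, then with probability at least $1-\delta$:*

- *(a) $T_n\succeq T/2$.*
- *(b) $\|\Delta\|_2\le C\big(\sqrt{N(\lambda)/n}+B\gamma\big)$.*
- *(c) $\sup_{h\in\mathrm{Lip}_1}|P[h(z)\Delta]|\le CB\gamma$.*
- *(d) $(P_n\Delta^4)^{1/2}\le C\big((n\lambda)^{-1}+B^2\gamma\big)$ and $\max_i|\Delta(X_i)|\le CB\sqrt{\log(en/\delta)/(n\lambda)}$.*

*The constants depend only on $w_0$.*

*Proof.* We use at most ten events and give each failure probability $\delta/10$. We take $C_0\ge1$, so that $\gamma\le\sqrt\lambda$. By (7), $T,T_n\succeq(w_0\lambda/3)I$.

**Part (a).** Let $\zeta=\sqrt w\,T^{-1/2}\Phi$ and $\Gamma=P[\zeta\otimes\zeta]\preceq I$. Then $\|\zeta\|^2\le M:=6/(w_0\lambda)$. The operators $Z_i=\Gamma-\zeta_i\otimes\zeta_i$ satisfy

$$Z_i\preceq I,\qquad \mathbb EZ_i^2\preceq M\Gamma,\qquad \textstyle\sum_iZ_i=nT^{-1/2}(T-T_n)T^{-1/2}.$$

Take $V=nM(\Gamma+u\otimes u)$ for any unit vector $u$. Then $nM\le\|V\|\le2nM$ and $\operatorname{tr}V/\|V\|\le M+1$. By (T3) with $t=n/2$, part (a) fails with probability at most $4(M+1)e^{-n/(18M)}$. For large $C_0$, the condition on $t$ holds and this probability is at most $\delta/10$.

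Write $\|u\|_n^2=\langle u,T_nu\rangle_{\mathcal F}$. On event (a),

$$\|u\|_2+(P_nu^2)^{1/2}\le C\|u\|_n,\qquad \|u\|_\infty\le C\lambda^{-1/2}\|u\|_n,\qquad (P_nu^4)^{1/4}\le C\lambda^{-1/4}\|u\|_n.\tag{9}$$

The third inequality follows from the first two.

**The contribution of $\rho$.** Let $\xi=(P_n-P)[\rho\Phi]$. By (T1),

$$\|T_n^{-1}\xi\|_n\le C\lambda^{-1/2}\|\xi\|_{\mathcal F}\le C\lambda^{-1/2}(B\sqrt\lambda\,\gamma+B\gamma^2)\le CB\gamma .$$

By (9) and $\gamma\le\sqrt\lambda$, the function $T_n^{-1}\xi$ satisfies all the bounds in (b)–(d).

**The contribution of the noise.** Condition on inputs for which (a) holds. The $\varepsilon_i$ are then independent and centered. The remaining part of $\Delta$ is $J\varepsilon$, where $Ja=n^{-1}T_n^{-1}\sum_ia_i\Phi(X_i)$ for $a\in\mathbb R^n$. By Cauchy–Schwarz and (9),

$$\|Ja\|_n^2=\frac1n\sum_ia_i\,(Ja)(X_i)\le\frac C{\sqrt n}\|a\|\,\|Ja\|_n .$$

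Thus $\|Ja\|_n\le C\|a\|/\sqrt n$. This has two consequences.

First, let $\ell$ be a linear functional with $|\ell|\le L\|\cdot\|_n$. Then $\ell(J\varepsilon)=\sum_ic_i\varepsilon_i$ with $\sum_ic_i^2\le CL^2/n$. By Hoeffding's inequality,

$$\ell(J\varepsilon)\text{ is sub-Gaussian with variance proxy }CL^2/n.\tag{10}$$

Second, let $p$ be a seminorm with $p\le L\|\cdot\|_n$. By (T2), with probability at least $1-\delta/10$,

$$p(J\varepsilon)\le\mathbb E\,p(J\varepsilon)+CL\gamma .\tag{11}$$

**Part (b).** Let $\Sigma=P[\Phi\otimes\Phi]$. Since $P_n[\Phi\otimes\Phi]\preceq T_n/w_0$, the covariance of $J\varepsilon$ is at most $CT_n^{-1}/n$. Using (a),

$$\mathbb E\|J\varepsilon\|_2^2\le\frac Cn\operatorname{tr}\Sigma T_n^{-1}\le\frac Cn\operatorname{tr}\Sigma(\Sigma+\lambda\Pi)^{-1}.$$

In the coordinates $(u_0,b+Pu_0)$, the quadratic forms of $\Sigma$ and $\Sigma+\lambda\Pi$ become $K_c\oplus1$ and $(K_c+\lambda)\oplus1$, where $K_c\preceq K$ is the centered covariance. The last trace is invariant under this change, so it is at most $1+N(\lambda)$. Apply (11) with $p=\|\cdot\|_2$.

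**Part (c).** Let $p(u)=\sup_h|P[h(z)u]|$, so that $p(u)\le\|u\|_2$. If $z\in[t_0,t_0+B]$, then

$$h(z)=h(t_0)+\int_{t_0}^{t_0+B}h'(t)\mathbf 1\{z>t\}\,dt.$$

It follows that

$$p(u)\le|Pu|+\int_{t_0}^{t_0+B}\big|P[\mathbf 1\{z>t\}u]\big|\,dt .$$

Each functional on the right is bounded by $C\|u\|_n$. By (10), $\mathbb E\,p(J\varepsilon)\le CB/\sqrt n$. Apply (11).

**Part (d).** Apply (10) to evaluation at $X_i$, with $L=C\lambda^{-1/2}$. A union bound over $i$ gives the bound on the maximum. Fourth moments give $\mathbb E\,P_n(J\varepsilon)^4\le C(n\lambda)^{-2}$. By (9) and (11),

$$\big(P_n(J\varepsilon)^4\big)^{1/4}\le C\big((n\lambda)^{-1/2}+\lambda^{-1/4}\gamma\big).$$

Square this inequality and use $\gamma\le\sqrt\lambda$. ∎

### A.5 Proof of Theorem 4

Let $\rho=f^*-f_\lambda$. By definition of $f_\lambda$, and by comparison with the constant $1/2$,

$$\|\rho\|_2^2+\lambda\|f_\lambda\|_{\mathcal H}^2=\lambda B_\lambda^2\le\tfrac14 .\tag{12}$$

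By (6), the values of $f_\lambda$ lie in an interval of length $2B_\lambda$. By (8), $Pf_\lambda=PY\in[0,1]$. Hence $|\rho|\le B:=1+2B_\lambda$.

Apply Lemma 1 with $w=1$ and $z=f_\lambda$. Equation (8) gives

$$T_n(\hat f_\lambda-f_\lambda)=P_n[(Y-f_\lambda)\Phi]-\lambda\Pi f_\lambda=P_n[\varepsilon\Phi]+(P_n-P)[\rho\Phi],$$

so $\Delta=\hat f_\lambda-f_\lambda$. For $h\in\mathrm{Lip}_1$,

$$P[h(\hat f_\lambda)(f^*-\hat f_\lambda)]-P[h(f_\lambda)\rho]=P\big[(h(\hat f_\lambda)-h(f_\lambda))(\rho-\Delta)\big]-P[h(f_\lambda)\Delta].$$

This proves the bound (5).

The first term of (5) is at most $CB\gamma$, by Lemma 1(c). For the other two, use Lemma 1(b) together with

$$\|\rho\|_2\le\tfrac12,\qquad \|\rho\|_2\sqrt{N(\lambda)/n}\le B_\lambda/\sqrt n,\qquad B\gamma\le2.$$

These three inequalities follow from (12), $\lambda N(\lambda)\le1$ and $\gamma\le\sqrt\lambda$. They give

$$\|\rho\|_2\|\Delta\|_2+\|\Delta\|_2^2\le C\big(B\gamma+N(\lambda)/n\big).$$

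This proves (3) for $f=\hat f_\lambda$. It also shows that $\|f^*-\hat f_\lambda\|_2\le C$.

For general $f$, Lemma 1(a) gives $\mathrm{err}_n(f)=\|f-\hat f_\lambda\|_n^2\ge\frac12\|f-\hat f_\lambda\|_2^2$. Since the test functions are bounded by $1$ and $1$-Lipschitz,

$$|\mathrm{smCE}(f,\mathcal D)-\mathrm{smCE}(\hat f_\lambda,\mathcal D)|\le\big(1+\|f^*-\hat f_\lambda\|_2\big)\|f-\hat f_\lambda\|_2 .$$

This completes the proof of (3).

For (4), let $v=h\circ f_\lambda$ and $u\in\mathcal F$. By (8), Cauchy–Schwarz and (12),

$$P[v\rho]=P[(v-u)\rho]+\lambda\langle u,f_\lambda\rangle_{\mathcal H}\le\big(\|v-u\|_2^2+\lambda\|u\|_{\mathcal H}^2\big)^{1/2}B_\lambda\sqrt\lambda .$$

Minimize over $u$. The choice $u=0$ shows that $A_\lambda(v)\le1$. ∎

### A.6 Proof of Corollary 1

Case 1 follows from Theorem 4 and $N(\lambda)\le1/\lambda$. In case 2, use also $\mathrm{smCE}(f_\lambda,\mathcal D)\le\lambda R^2$, which follows from Theorem 3 and (12).

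In cases 3 and 4, $\mathcal H$ embeds continuously in $H^1(\mathbb R^d)$. Write $f_\lambda=f_0+b$ and $v=h(f_0+b)-h(b)$. Then $\|v\|_{H^1}\le\|f_0\|_{H^1}\le C$. Let $v_M$ be the Fourier truncation of $v$ to frequencies of length at most $M$. By Plancherel's theorem and the density bound,

$$\|v-v_M\|_2^2\le C/M^2.$$

We use $h(b)+v_M$ as the competitor in $A_\lambda(h\circ f_\lambda)$.

**Case 3.** For $M\ge1$, $\|v_M\|_{\mathcal H}^2\le CM^{2s-2}$. Taking $M=\lambda^{-1/(2s)}$ gives $A_\lambda(h\circ f_\lambda)\le C\lambda^{1/s}$.

On a ball, the embedding $H^s\to L_2$ has singular values $O(j^{-s/d})$ [17, §3.3.4]. Hence $K$ has eigenvalues $O(j^{-2s/d})$, and $N(\lambda)\le C\lambda^{-d/(2s)}$. Theorem 4 gives

$$\mathrm{smCE}(\hat f_\lambda,\mathcal D)\le C\big(\lambda^{(s+1)/(2s)}+\lambda^{-d/(2s)}/n+\gamma\big).$$

Substitute the stated values of $\lambda$.

**Case 4.** The Fourier form of the Gaussian RKHS norm gives $\|v_M\|_{\mathcal H}^2\le Ce^{cM^2}$, where $c$ depends on the bandwidth. Taking $cM^2=\frac12\log(e/\lambda)$ gives $A_\lambda(h\circ f_\lambda)\le C/\log(e/\lambda)$.

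For large $n$, the stated $\lambda$ is at most $n^{-1/2}$. Then (4) gives

$$\mathrm{smCE}(f_\lambda,\mathcal D)\le C\sqrt{\lambda/\log(e/\lambda)}\le C\gamma.$$

Finally, $\mathcal H$ embeds continuously in $H^d(\mathbb R^d)$, so $N(\lambda)/n\le C\lambda^{-1/2}/n\le C\gamma$. ∎

### A.7 Proof of Theorem 5

Constants in this proof may depend on $R$.

**The population minimizer.** Since $|g^*|\le\sqrt2R$, the population loss of $g$ is at least $cP|g|$. By (6), the convex continuous objective is coercive, so a minimizer $g_\lambda$ exists. Put $\rho=f^*-\sigma(g_\lambda)$. Comparison with $g^*$, Pinsker's inequality and stationarity give

$$2\|\rho\|_2^2+\lambda\|g_\lambda\|_{\mathcal H}^2\le\lambda R^2,\qquad P[\rho\Phi]=2\lambda\Pi g_\lambda .\tag{13}$$

Hence $\mathrm{smCE}^\psi(g_\lambda,\mathcal D)\le\|\rho\|_2\le R\sqrt{\lambda/2}$. For contractive $k$ and $h\in\mathrm{Lip}_{1/4}$,

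$$P[h(g_\lambda)\rho]=2\lambda\langle h\circ g_\lambda,g_\lambda\rangle_{\mathcal H}\le\lambda R^2/2.$$

Since $P\rho=0$, the function $g_\lambda$ cannot lie entirely above $\sqrt2R$ or entirely below $-\sqrt2R$. Its oscillation is at most $2R$, so $|g_\lambda|\le4R$.

**One Newton step.** Apply Lemma 1 at confidence $\delta/2$, with $w=\sigma'(g_\lambda)/2$, $z=g_\lambda$ and $B=1+2R$. Put

$$g_1=g_\lambda+\Delta/2,\qquad q=\sigma(g_1)-\sigma(g_\lambda)-w\Delta .$$

Taylor's theorem gives $|q|\le\Delta^2$. For $h\in\mathrm{Lip}_{1/4}$,

$$P[h(g_1)(f^*-\sigma(g_1))]-P[h(g_\lambda)\rho]=P[(h(g_1)-h(g_\lambda))(f^*-\sigma(g_1))]-P[h(g_\lambda)q]-\tfrac12P[(h\sigma')(g_\lambda)\Delta].$$

The first two terms on the right are bounded in absolute value by $C(\|\rho\|_2\|\Delta\|_2+\|\Delta\|_2^2)$. In the third, $h\sigma'\in\mathrm{Lip}_1$. Parts (b) and (c) of Lemma 1 therefore give

$$|\mathrm{smCE}^\psi(g_1,\mathcal D)-\mathrm{smCE}^\psi(g_\lambda,\mathcal D)|\le C\big(\gamma+(n\lambda)^{-1}\big).\tag{14}$$

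**Approximate minimizers are close to $g_1$.** By (13), $\nabla L_n(g_\lambda)=-T_n\Delta$. It follows that $\nabla L_n(g_1)=P_n[q\Phi]$.

Let $\chi(t)=\min(t^2,|t|)$ and $c_1=\sigma'(4R+2)/2$. For $|s|\le4R+1$,

$$\psi(s+t)-\psi(s)-\sigma(s)t\ge c_1\chi(t).$$

This is Taylor's theorem for $|t|\le1$, and follows by convexity for $|t|>1$.

By Lemma 1(d), a large enough $C_R$ in the condition on $\lambda$ ensures that $|g_1(X_i)|\le4R+1$ and $|q(X_i)|\le c_1/2$ for all $i$. Treating $|t|\le1$ and $|t|>1$ separately, we obtain

$$|q(X_i)t|\le\tfrac{c_1}2\chi(t)+\tfrac1{2c_1}q(X_i)^2.$$

For any $g=g_1+u$,

$$\mathrm{err}_n(g)\ge L_n(g)-L_n(g_1)\ge P_n[qu]+c_1P_n\chi(u)+\lambda\|u\|_{\mathcal H}^2.$$

Consequently,

$$\tfrac{c_1}2P_n\chi(u)+\lambda\|u\|_{\mathcal H}^2\le\eta^2:=\mathrm{err}_n(g)+\tfrac1{2c_1}P_n\Delta^4 .\tag{15}$$

Lemma 1(d) gives $\eta\le\sqrt{\mathrm{err}_n(g)}+C((n\lambda)^{-1}+\gamma)$. Dual smooth CE lies in $[0,1]$, so we may assume $\eta\le1$. Then (15) implies

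$$P_n\min(|u|,1)\le C\eta,\qquad P_n|u|\le C,\qquad \|u\|_{\mathcal F}\le C(1+\eta/\sqrt\lambda),$$

where the last inequality uses (6).

**Passing to the population.** By the Rademacher contraction lemma, the class $\{\min(|v|,1):\|v\|_{\mathcal F}\le2^j\}$ has complexity at most $2^j\sqrt{2/n}$. Apply (T4) at confidence $2^{-j-2}\delta$ for each integer $j\ge0$. With probability at least $1-\delta/2$, every $v\in\mathcal F$ satisfies

$$(P-P_n)\min(|v|,1)\le C\big(\|v\|_{\mathcal F}/\sqrt n+\gamma\big).$$

Since $n\lambda\ge1$, this gives $P\min(|u|,1)\le C(\eta+\gamma)$.

Finally, $s\mapsto h(s)(y-\sigma(s))$ is bounded by $1$ and is $1/2$-Lipschitz. Thus the dual smooth CEs of $g$ and $g_1$ differ by at most $2P\min(|u|,1)$. Combine this with (14). ∎

### A.8 Proof of Theorem 6

**Part (i).** The tests $h=\pm1$ give $\mathrm{smCE}(f,\mathcal D)\ge|Pf-PY|$. Put $t=1/(8\sqrt n)$. The Kullback–Leibler divergence between the two sample laws is at most $4nt^2/(\frac14-t^2)<\frac12$, so their total variation distance is less than $1/2$. Under one of them, any estimate of $PY$ errs by at least $t$ with probability at least $1/4$. Apply this to the estimate $Pf$, which uses only the common law of $X$.

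**Part (ii).** Let $m=\lceil n^{2/3}\rceil$, and let $X=(a,j)$ be uniform on $\{-1,0,1\}\times\{1,\dots,m\}$. Define

$$k(x,x')=\tfrac12\big(aa'+\mathbf 1\{x=x'\}\big),\qquad f^*(a,j)=p_a:=\tfrac12+\tfrac a4+m^{-1/2}\mathbf 1\{a=0\}.$$

KRR is then ridge regression on functions $b+\beta a+u_x$, with penalty $2\lambda(\beta^2+\sum_xu_x^2)$. In particular, $\|f^*\|_{\mathcal H}^2\le2(\frac1{16}+1)<4$.

*A good event.* Let $r=n/(3m)\asymp n^{1/3}$. Let $n_x$ be the number of observations at $x$, and write their mean label as $\bar Y_x=p_a+\bar\varepsilon_x$. Let $\operatorname{av}_a$ denote the average over the $m$ points with first coordinate $a$. With probability tending to one, the following three statements hold.

- (E1) $|n_x/r-1|\le n^{-1/8}$ and $|\bar\varepsilon_x|\le n^{-1/8}$ for all $x$.
- (E2) $|\operatorname{av}_a[\phi(n_x)\bar\varepsilon_x]|\le n^{-2/5}$ for all $a$ and all nondecreasing $\phi$ with values in $[0,1]$.
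- (E3) $\operatorname{av}_0[\bar\varepsilon_x^2]\ge1/(10r)$.

Statement (E1) follows from the Chernoff and Hoeffding inequalities and a union bound. For the other two, condition on counts satisfying (E1).

For (E2), it suffices to treat the $n+1$ indicators $\phi=\mathbf 1\{\cdot\ge t\}$, since every $\phi$ is a nonnegative combination of them with total weight at most one. For each indicator, the average is a sum $\sum_ic_i\varepsilon_i$ with $\sum_ic_i^2\le6/n$. Hoeffding's inequality and a union bound apply.

For (E3), the $m$ summands are independent, with mean $(1/4+o(1))/r$ and variance $O(r^{-2})$. Chebyshev's inequality applies.

We now work on this event. All $o(1)$ terms are uniform in $x$ and in $\lambda\in(0,1]$.

*The estimator.* Put $\nu=2n\lambda$, $\alpha_x=n_x/(n_x+\nu)$ and $l_a=b+\beta a$. Minimizing over $u_x$ gives $u_x=\alpha_x(\bar Y_x-l_a)$. The pair $(b,\beta)$ then minimizes

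$$\sum_x\alpha_x(\bar Y_x-l_a)^2+\beta^2 .$$

With $\alpha=r/(r+\nu)$, we have $\alpha_x/\alpha=1+o(1)$ and $1/(3m\alpha)=2\lambda+o(1)$. After division by $3m\alpha$, the normal equations have matrix $\operatorname{diag}(1,\frac23+2\lambda)+o(1)$ and right-hand side $(\frac12,\frac16)+o(1)$. Hence $b=\frac12+o(1)$ and $\beta=1/(4+12\lambda)+o(1)$. It follows that

$$\hat f_\lambda(x)=(1-\alpha_x)l_a+\alpha_x\bar Y_x=\tfrac12+\kappa a+o(1)$$

for some $\kappa\in[\frac1{16},\frac14]$ that does not depend on $x$.

The three groups of predictions thus lie in subintervals of $[0,1]$ at mutual distance at least $1/20$. Take $\pm1/20$, or $p\mapsto(p_a-p)/20$, on the $a$-th interval, and zero on the other two. Each such function extends to a member of $\mathrm{Lip}_1$. With $e_x=\hat f_\lambda(x)-p_a$, we obtain

$$\mathrm{smCE}(\hat f_\lambda,\mathcal D)\ge\tfrac1{60}\max_a\max\big\{|\operatorname{av}_a e_x|,\ \operatorname{av}_a e_x^2\big\}.\tag{16}$$

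Here $e_x=(1-\alpha_x)D_a+\alpha_x\bar\varepsilon_x$, where $D_a=l_a-p_a$ and $|D_a|\le1$.

*Strong regularization, $\nu\ge r$.* In this case $\alpha_x\le2/3$. Since $l_a$ is affine in $a$, we have $D_{-1}-2D_0+D_1=2m^{-1/2}$. Thus $|D_a|\ge m^{-1/2}/2$ for some $a$. By (E2),

$$|\operatorname{av}_a e_x|\ge m^{-1/2}/6-n^{-2/5}.$$

*Weak regularization, $\nu\le r$.* In this case $\alpha_x\ge1/3$. Expand $e_x^2$, use (E3), and apply (E2) to both $\alpha_x$ and $\alpha_x^2$. This gives

$$\operatorname{av}_0e_x^2\ge1/(90r)-4n^{-2/5}.$$

In both cases, the right-hand side of (16) is at least $c\,n^{-1/3}$.

**Part (iii).** Put $\omega=2\pi j=\lambda^{-1/2}$. Let $v(x)=\sin\omega x$ on $[0,1]$, and $v=0$ elsewhere. Then $P[vf^*]=1/4$ and $\|v\|_{\mathcal H}^2=(1+\omega^2)/4\le\omega^2$. By (8),

$$P[v(f^*-f_\lambda)]\le\sqrt\lambda\,\|f_\lambda\|_{\mathcal H}.$$

The antiderivative $V=(1-\cos\omega x)/\omega$ vanishes at $0$ and $1$, and $\|V\|_2^2=3\lambda/2$. Integration by parts gives

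$$P[vf_\lambda]\le\|V\|_2\|f_\lambda'\|_2\le\sqrt{3\lambda}\,\|f_\lambda\|_{\mathcal H}.$$

Adding the two inequalities and using Theorem 3,

$$\mathrm{smCE}(f_\lambda,\mathcal D)=\lambda\|f_\lambda\|_{\mathcal H}^2\ge\frac1{16(1+\sqrt3)^2}>\frac1{120}.$$

Now apply (3), using $B_\lambda\le1/(2\sqrt\lambda)$ and $N(\lambda)/n\le1/(n\lambda)\le\gamma/\sqrt\lambda$. ∎
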